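# Leaky Private Linear Computation: log M + O(1) Leakage Ratio Exponent over Fixed Fields, and Nonlinear Gains over Large Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user retrieves one of $M$ pairwise non-proportional linear combinations of $K$ messages over $\mathbb F_q$ from $N\ge2$ replicated, non-colluding servers. Retrieval takes one round, has zero error, and satisfies pure $\epsilon$-differential privacy. Under perfect privacy, the optimal download cost depends on the candidate combinations only through their rank. We show that with leakage their number matters instead: for fixed $N$, $q$ and download cost $D\in(1,\frac N{N-1})$, the least leakage ratio exponent $\epsilon$ is $\log M+O(1)$ for every candidate set. The $O(\log K)$ exponent known for retrieval thus becomes $\Theta(K)$ when all combinations are candidates. For that candidate set, the exponent of $\mathbb F_q$-linear codes is, up to $O(1)$ and away from its jumps, a staircase in $D$ with steps of height $\log q$. For fixed $N,K$ and $q\to\infty$, we use the finite-field Kakeya theorem to show that its corners are optimal among all codes. Between corners, linear codes can be suboptimal. On an interval of values of $\epsilon/\log q$, their limiting cost is $1+\frac1N$, whereas the limiting optimum is exactly $\frac{2N}{2N-1}$ when $q$ is a $(2N-1)$-th power and lies strictly between these two values when $q$ is prime.

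## I. Introduction

Private information retrieval (PIR) [1] lets a user obtain one of $K$ messages from $N$ servers without telling any single server which one. Sun and Jafar [2] showed that the optimal normalized download cost is $d_K=1+N^{-1}+\cdots+N^{-(K-1)}$. In private computation [3], [4], the user instead wants one of $M$ linear combinations of the messages. The main theorem of [3] is that this generality is free: if the candidates have rank $K$, the cost is still $d_K$, regardless of $M$ and of the field.

Leaky PIR replaces perfect privacy by pure $\epsilon$-differential privacy (DP) [5], [6]. At a fixed download cost, the code of Samy et al. [6] needs $\epsilon=\Theta(K)$. Zhao, Huang, Tian and Sprintson [7] called $\epsilon$ the *leakage ratio exponent* and reduced it to $O(\log K)$ by optimizing the key distribution of the code in [8]. A logarithmic threshold had appeared earlier for uncoded record accesses [9]. Later work treats side information [10] and graph-based storage [11], and other leakage measures are studied in [12]. These works concern independent messages, for which the number of candidates equals their rank. They therefore do not say which of the two the exponent measures.

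In this work, we answer this question for all codes and all sets of linear candidates. Over a fixed field the exponent is $\log M+O(1)$ at every fixed cost in $(1,\frac N{N-1})$ (Theorem 1). In particular, the order $\log K$ in [7] is optimal for retrieval, but computation is no longer free.

We then let all linear combinations be candidates and let the field grow. Each $\log q$ of leakage saves as much download as deleting one message. For linear codes nothing is gained between these points, and at these points no code does better (Theorem 2). Between them, nonlinear codes can do strictly better, by an amount that depends on the arithmetic of the field (Theorem 3). Table I shows the smallest case. Neither effect occurs under perfect privacy.

**Table I.** Optimal download cost as $q\to\infty$ for $N=K=2$, all linear combinations, and $\epsilon=(1-\tau)\log q$ with $0<\tau<1/4$.

| Codes | Field size | Limiting cost |
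|---|---|---|
| $\mathbb F_q$-linear | any $q$ | $3/2$ |
| all | $q$ a cube | $4/3$ |
| all | $q$ prime | between $4/3+\tau^4/3520$ and $4/3+2\tau/3$ |

Several tools come from elsewhere. Downloading traces, or interval indices over a prime field, comes from Reed–Solomon repair [13], [14]. Proposition 4 adapts the entropy form of the finite-field Kakeya theorem due to Green and Ruzsa [15], which rests on the method of multiplicities [16], [17]. Proposition 5 carries out the sum-product argument of [18], [19] in the entropy calculus of [20], [21]. Nonlinear download gains of a different kind are known for homomorphic secret sharing [22].

## II. Preliminaries

### A. The Private Computation Coding Problem

Write $[a:b]=\{a,\ldots,b\}$ and assume $N,K\ge2$. Entropies are in $q$-ary units, and $\log$ without a subscript is natural. Each server stores independent messages $W_1,\ldots,W_K$, uniform on $\mathbb F_q^L$. For $v\in\mathbb F_q^K$ let $W_v=\sum_kv_kW_k$, and for a subspace $U$ let $W_U=(W_u)_{u\in U}$.

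A *demand set* $\mathcal V$ consists of $M$ pairwise non-proportional nonzero vectors. PIR is the case of the standard basis. The *complete* demand set has one vector on each line through the origin, so that $M=(q^K-1)/(q-1)$.

To obtain $W_v$, the user draws a key from a finite set, independently of the messages, and sends a query $Q_n$ to server $n$. The answer to a query $x$ is a function $A^{(x)}$ of the messages. Its length $\ell(x)$ is the base-$q$ logarithm of its alphabet size. Rounding lengths to integers costs nothing in the limit, since the same queries can be applied to many blocks. The user must recover $W_v$ without error. The download cost is

$$D=\max_{v\in\mathcal V}\frac1L\,\mathbb E_v\sum_{n=1}^N\ell(Q_n).$$

A code is *linear* if every answer is an $\mathbb F_q$-linear function of the messages.

### B. The Differential Privacy Requirement

**Definition 1.** A code has leakage ratio exponent at most $\epsilon$ if

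$$\mathbb P_v(Q_n=x)\le e^\epsilon\,\mathbb P_{v'}(Q_n=x)\quad\text{for all }n,\ x\text{ and }v,v'\in\mathcal V .$$

For PIR this is the requirement in [6], [7]. Let $\epsilon^*(D)$ be the infimum of the exponent over all $L$ and all codes of cost at most $D$. Let $D^*(\epsilon)$ be the infimum of the cost at exponent at most $\epsilon$. The subscript "lin" restricts these to linear codes.

Two sequences of costs will appear:

$$d_r=\sum_{i=0}^{r-1}N^{-i},\qquad b_r=\frac{Nr}{(N-1)r+1}.$$

Both start at $1$ and increase to $N/(N-1)$. Note that $b_2=\frac{2N}{2N-1}<1+\frac1N=d_2$.

**Definition 2.** The *cover number* $\kappa_r$ is the minimum of $\sum_Ry_R$ over nonnegative weights on subspaces $R$ of dimension at most $r$, subject to $\sum_{R\ni v}y_R\ge1$ for all $v\in\mathcal V$.

We always have $\kappa_1=M$ and $\kappa_r\ge M/q^r$. For the complete demand set and $r\le K$, symmetry gives

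$$q^{K-r}\le\kappa_r=\frac{q^K-1}{q^r-1}\le2q^{K-r}.\tag{1}$$

## III. The Base Codes

### A. From Domination to Differential Privacy

Call a code *$\kappa$-dominated* if there are probability distributions $\mu_n$ such that $\mathbb P_v(Q_n=x)\le\kappa\mu_n(x)$ for all $v,n,x$. Occasional dummy queries turn this one-sided bound into DP.

**Proposition 1.** *Suppose a $\kappa$-dominated code has cost $D_0$ and answers of length at most $rL$, where $\kappa\ge\kappa_r$. For every $\eta\in(0,1]$ there is a code with $D\le D_0+\eta Nr$ and $e^\epsilon\le4\kappa/\eta$. It is linear if the given code is.*

*Proof.* Let $y$ attain $\kappa_r$. A *subspace query* $R$ asks for all of $W_R$, which has length at most $rL$. Let $\bar\mu_n$ be the equal mixture of $\mu_n$ and the distribution $y/\kappa_r$ on subspace queries.

With probability $1-\eta$, run the given code. Otherwise choose a server uniformly and send it a subspace query $R\ni v$, drawn with probability proportional to $y_R$. This probability is at most $y_R$. Send every other server $n$ a dummy query drawn from $\bar\mu_n$. The cost is as claimed, and for every $v$,

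$$\tfrac\eta2\,\bar\mu_n(x)\le\mathbb P_v(Q_n=x)\le2\kappa\,\bar\mu_n(x).\qquad\blacksquare$$

### B. The Subspace Code

**Proposition 2 (Sun and Jafar [3]).** *For demands in a subspace of dimension $r$, there is a linear code with $\epsilon=0$ and cost $d_r$.*

Appendix A gives a coordinate-free form of their construction with $L=N^r$, which makes linearity and zero error explicit over every field.

The *subspace code* draws $R\ni v$ as in Proposition 1, reveals $R$ to all servers, and runs the code of Proposition 2 on $R$, blockwise if $\dim R<r$. Given $R$, the law of each query does not depend on $v$. The code is therefore $\kappa_r$-dominated. Its cost is at most $d_r$, and its answers have length at most $L$.

### C. The Shear Code

Let $\mathcal V$ be complete, let $L=1$, and fix a nonempty set $\mathcal C\subseteq\mathbb F_q$. The user independently draws:

1. a vector $z$ uniformly from $\mathbb F_q^K\setminus\langle v\rangle$;
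2. scalars $c_1,\ldots,c_N$ uniformly from $\mathcal C$;
3. $2N-1$ *multipliers* $\beta_1,\ldots,\beta_N,\lambda_2,\ldots,\lambda_N$ uniformly from $\mathbb F_q^*$, conditioned on a decoding event of probability at least $1/2$, specified below.

With $\lambda_1=0$, server $n$ receives the pair

$$u_n=z+\lambda_nv,\qquad u_n'=\beta_nv+c_nu_n .$$

The vector $u_n$ is uniform outside $\langle v\rangle$ and independent of $(\beta_n,c_n)$. Given $v$, the query determines $(\beta_n,c_n)$. Each query thus has probability at most $2/\big((q^K-q)(q-1)|\mathcal C|\big)$. Comparison with the uniform law on the $(q^K-1)(q^K-q)$ linearly independent pairs shows that the code is $\kappa$-dominated with

$$\kappa=2M/|\mathcal C|\ \ge\ \kappa_2 .\tag{2}$$

Each server returns only part of $W_{u_n}$ and $W_{u'_n}$. Decoding uses the identities

$$\beta_nW_v=W_{u'_n}-c_nW_{u_n},\qquad\lambda_nW_v=W_{u_n}-W_{u_1}.\tag{3}$$

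*Trace version.* Let $q=p^{2N-1}$ for a prime power $p\ge3$, and let $\mathcal C=\mathbb F_p$. Server $n$ returns the traces of $W_{u_n}$ and $W_{u'_n}$ to $\mathbb F_p$. By (3), the user learns $\mathrm{Tr}(mW_v)$ for every multiplier $m$. These values determine $W_v$ when the multipliers form a basis of $\mathbb F_q$ over $\mathbb F_p$. This is the decoding event, and its probability is at least $\prod_{i\ge1}(1-p^{-i})\ge1/2$. The cost is $2N/(2N-1)=b_2$.

*Interval version.* Let $q$ be a large prime, and identify $\mathbb F_q$ with $[0:q-1]$. Let $\mathcal C=[0:C-1]$, where $C=q^{\tau+o(1)}$ and $0<\tau<(N-1)/N^2$. Put

$$B=\Big\lfloor\tfrac18\big((q-1)^{2N-2}/C^N\big)^{1/(2N-1)}\Big\rfloor .$$

Both $B$ and $q/(BC)$ tend to infinity. Server $n$ returns $\lfloor W_{u_n}/B\rfloor$ and $\lfloor W_{u'_n}/(BC)\rfloor$.

Write $|\cdot|$ for the cyclic distance to $0$. Suppose two message tuples give the same answers. By (3), the difference $y$ of their values of $W_v$ satisfies

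$$|\beta_ny|<2BC\quad(n\ge1),\qquad|\lambda_ny|<2B\quad(n\ge2).$$

The decoding event is that no $y\ne0$ satisfies all these inequalities. For fixed $y\ne0$ the products are independent and uniform on $\mathbb F_q^*$. The event therefore fails with probability at most

$$(q-1)\Big(\frac{4B}{q-1}\Big)^{2N-1}C^N\le\frac12 .$$

The cost is $N(2-2\log_qB-\tau)+o(1)=b_2(1+\tau/2)+o(1)$.

## IV. Main Result

**Theorem 1.** *For every finite field, demand set and $r\ge1$,*

$$\epsilon^*_{\rm lin}(D)\le\log\kappa_r+\log\frac{4Nr}{D-d_r}\qquad\text{if }d_r<D\le2,\tag{4}$$

$$\epsilon^*(D)\ge\log\kappa_r+\log\Big(1-\frac D{b_{r+1}}\Big)\qquad\text{if }D<b_{r+1}.\tag{5}$$

*Consequently, $\epsilon^*(D)=\log M+O(1)$ for $1<D<N/(N-1)$, where the $O(1)$ term is bounded in terms of $N$, $D$ and $q$. If $D<b_2$, it is bounded in terms of $N$ and $D$ alone.*

For the complete demand set over a fixed field, the exponent is thus $K\log q+O(1)$. The next theorem describes the dependence on $D$ that appears when the field is large.

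**Theorem 2.** *Let the demand set be complete.*

*1) If $r\in[1:K-1]$ and $d_r<D<d_{r+1}$, then*

$$(K-r-1)\log q-O(1)\le\epsilon^*(D)\le\epsilon^*_{\rm lin}(D)=(K-r)\log q+O(1),$$

*where the $O(1)$ terms are bounded in terms of $N$ and $D$.*

*2) Fix $N$, $K$, $j\in[0:K-1]$ and $\gamma\in[0,1)$, and let $q\to\infty$. If $\epsilon\le(j+\gamma+o(1))\log q$, then*

$$D^*(\epsilon)\ge d_{K-j}-\gamma-o(1).$$

*In particular, $D^*(\epsilon)\to d_{K-j}$ if $\epsilon=(j+o(1))\log q$ and either $j=0$ or $\epsilon-j\log q\to\infty$.*

At these corners, it is asymptotically optimal to reveal a subspace of codimension $j$ containing the demand and to be perfectly private within it. The case $j=0$ says that leakage $o(\log q)$ saves nothing in the limit. Between the last two corners, the subspace code can be beaten.

**Theorem 3.** *Let the demand set be complete. Fix $N$, $K$ and $\tau\in(0,1)$, put $\epsilon=(K-1-\tau)\log q$, and let $q\to\infty$.*

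*1) Along all prime powers, $D^*_{\rm lin}(\epsilon)\to1+1/N$.*

*2) Along $q=p^{2N-1}$ with $p$ a prime power, $D^*(\epsilon)\to b_2$ if $\tau<1/(2N-1)$.*

*3) Along primes,*

$$\liminf D^*(\epsilon)\ge b_2+\frac{\tau^4}{1760N},$$

*and if $\tau<(N-1)/N^2$, then*

$$\limsup D^*(\epsilon)\le b_2\Big(1+\frac\tau2\Big)<1+\frac1N .$$

All the converses hold for every message length. Over a prime field every additive map is linear, so the gain in part 3 cannot be obtained with additive answers.

## V. Proof of Theorem 1

Inequality (4) follows from the subspace code and Proposition 1 with $\eta=(D-d_r)/(Nr)$.

For the converses, treat queries to different servers as distinct and define

$$h_x(U)=H(A^{(x)}\mid W_U)/L .$$

We use the recursion step of [2], stated for a single key value.

**Proposition 3.** *If $(x_1,\ldots,x_N)$ is a possible query tuple for the demand $v$, and $v\notin U$, then*

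$$\sum_nh_{x_n}(U)\ge1+\frac1N\sum_nh_{x_n}(U+\langle v\rangle).$$

*Proof.* Let $A$ be the tuple of answers. It determines $W_v$, which is independent of $W_U$. Hence

$$\sum_nH(A^{(x_n)}\mid W_U)\ge H(A\mid W_U)=L+H(A\mid W_U,W_v).$$

The last entropy is at least that of each single answer. ∎

By linear programming duality, there is a distribution $\nu$ on $\mathcal V$ giving mass at most $1/\kappa_r$ to every subspace of dimension at most $r$. Draw the demand from $\nu$, and put $i_x(v)=I(A^{(x)};W_v)/L\le1$.

For each query $x$, choose $v_1,\ldots,v_r\in\mathcal V$ greedily: $v_l$ maximizes $i_x$ outside the span of the earlier choices. Stop early if no candidate remains. Let $R_x$ be their span. If $v\notin R_x$, then $W_v,W_{v_1},\ldots,W_{v_r}$ are independent, and so

$$(r+1)\,i_x(v)\le i_x(v)+\sum_li_x(v_l)\le h_x(0).$$

For any fixed $v_0\in\mathcal V$, DP gives

$$\mathbb P(v\in R_{Q_n})\le\sum_xe^\epsilon\,\mathbb P_{v_0}(Q_n=x)\,\nu(R_x)\le e^\epsilon/\kappa_r .$$

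Let $a=\mathbb E\sum_nh_{Q_n}(0)\le D$. The last two displays give $\mathbb E\sum_ni_{Q_n}(v)\le a/(r+1)+Ne^\epsilon/\kappa_r$. Proposition 3 with $U=0$ now yields

$$a\ge1+\frac aN-\frac a{N(r+1)}-\frac{e^\epsilon}{\kappa_r}.$$

Thus

$$D\ge b_{r+1}\,(1-e^\epsilon/\kappa_r),\tag{6}$$

which is (5).

For the last assertions, use $r=1$ in (4). In (5), use the least $r$ with $b_{r+1}>D$, together with $\kappa_r\ge M/q^r$. If $D<b_2$, then $r=1$ and $\kappa_1=M$. ∎

## VI. Proof of Theorem 2

We first bound the download saving by the amount of bias that a query can induce on a random subspace containing the demand. We then estimate the effect of this bias on the answer entropies.

### A. A Recursion over Random Subspaces

Let $v$ be uniform on $\mathcal V$. For a possible query $x$ to server $n$, put $w_x(v)=\mathbb P_v(Q_n=x)/\mathbb P(Q_n=x)$. This function has mean $1$ and is at most $e^\epsilon$, so its variance is at most $e^\epsilon$.

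Let $S\subseteq\mathcal V$ be a random set of fixed size $m$ whose law is invariant under $GL_K(\mathbb F_q)$. This group is doubly transitive on lines through the origin. The average of $w_x$ over $S$ therefore has the same mean and variance as in sampling without replacement. Its mean is $1$, and

$$\operatorname{Var}\Big(\frac1m\sum_{u\in S}w_x(u)\Big)\le\frac{e^\epsilon}m .\tag{7}$$

Define $a_i=\mathbb E\sum_nh_{Q_n}(U)$, where, given $v$ and the key, $U$ is uniform among the $i$-dimensional subspaces *not containing* $v$. Define $a_i'$ in the same way with $U$ *containing* $v$. Then $a_i\le D$, and Proposition 3 gives

$$a_i\ge1+a'_{i+1}/N\quad(0\le i\le K-1),\qquad a'_K=0.\tag{8}$$

Fix $i\in[1:K-1]$, and let $\mathbb E_U$ denote the uniform average over all $i$-dimensional subspaces. Given $Q_n=x$, the subspace in the definition of $a_i'$ has a density $\rho_x(U)$ with respect to the uniform law. This density is the average of $w_x$ over $U\cap\mathcal V$. By (7),

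$$\mathbb E_U(\rho_x-1)^2\le e^\epsilon/q^{i-1}.\tag{9}$$

Put

$$g_x(U)=\max_{\dim U'=i}h_x(U')-h_x(U),\qquad\Delta_i=\max_x\big(\mathbb E_U[(\rho_x-1)g_x]\big)^+ ,$$

and note that $0\le g_x\le K-i$.

Let $\bar a_i$ be defined like $a_i$, but with $U$ uniform and independent of the demand. Since $\mathbb E_U[(1-\rho_x)h_x]=\mathbb E_U[(\rho_x-1)g_x]$, we have $\bar a_i-a_i'\le N\Delta_i$. Also $\bar a_i-a'_i=\mathbb P(v\notin U)(a_i-a_i')$, where $\mathbb P(v\notin U)\ge1-1/q$. Hence

$$a_i'\ge a_i-\frac q{q-1}N\Delta_i .$$

Substituting into (8) and iterating from $a_{K-1}\ge1$, we obtain

$$D\ge a_j\ge d_{K-j}-\frac q{q-1}\sum_{i=j+1}^{K-1}\Delta_i\qquad(0\le j\le K-1).\tag{10}$$

### B. The Staircase

Put $s=K-i$. For every code, Cauchy–Schwarz and (9) give $\Delta_i\le s\,(e^\epsilon/q^{i-1})^{1/2}$.

For a linear answer $\varphi$ we can do better. View the messages as a $K\times L$ matrix. For a $K\times s$ matrix $J$, let $\Gamma(J)$ be the matrix of the linear map $Z\mapsto\varphi(JZ)$ on $\mathbb F_q^{s\times L}$. It depends linearly on $J$. If $J$ has rank $s$ and $U=\{u:u^{\mathsf T}J=0\}$, then $Lh_x(U)=\operatorname{rank}\Gamma(J)$.

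Let $J_0$ correspond to a subspace maximizing $h_x$, and let $m=\operatorname{rank}\Gamma(J_0)\le sL$. Fix a nonsingular $m\times m$ submatrix of $\Gamma(J_0)$. For any $J$, the corresponding minor of $\Gamma(J+cJ_0)$ is a polynomial of degree $m$ in $c$. It vanishes at $c$ to order at least $m-\operatorname{rank}\Gamma(J+cJ_0)$. Hence

$$\sum_{c\in\mathbb F_q}\big(m-\operatorname{rank}\Gamma(J+cJ_0)\big)^+\le m .$$

For uniform $J$, the matrix $J+cJ_0$ is uniform, and it has rank $s$ with probability at least $1/2$ because $s<K$. It follows that $\mathbb E_Ug_x\le2s/q$, and so $\mathbb E_Ug_x^2\le2s^2/q$. For linear codes, Cauchy–Schwarz therefore gives $\Delta_i\le s\,(2e^\epsilon/q^i)^{1/2}$.

Take $j=K-r-1$ in (10). The sum has $r$ terms, each with $s\le r$. We obtain

$$d_{r+1}-D\le2r^2\big(e^\epsilon/q^{K-r-1}\big)^{1/2}\quad\text{for all codes},$$

$$d_{r+1}-D\le2r^2\big(2e^\epsilon/q^{K-r}\big)^{1/2}\quad\text{for linear codes}.\tag{11}$$

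Together with (1) and (4), these bounds prove part 1.

### C. Optimality of the Corners

For arbitrary answers, the following inequality replaces the count of roots.

**Proposition 4.** *Let $X,Y\in\mathbb F_q^L$ and $Z$ be jointly distributed and finitely valued. For $t\ge0$, the fraction of $c\in\mathbb F_q$ with $H(X+cY\mid Z)<H(Y\mid Z)-tL$ is at most $2q^{-t}$.*

*Proof.* See Appendix B. ∎

Fix $x$ and write $A=A^{(x)}$. For $\dim U=i$,

$$Lh_x(U)=H(A)+H(W_U\mid A)-iL .$$

Let $u_1,\ldots,u_i$ be a basis of a subspace maximizing $h_x$. Replace these vectors one at a time by $u_l'=z_l+c_lu_l$, with all $z_l\in\mathbb F_q^K$ and $c_l\in\mathbb F_q$ independent and uniform. Consider the joint entropy, given $A$, of the $i$ corresponding combinations of the messages. Let $t_lL$ be the positive part of its decrease at step $l$.

Apply Proposition 4 with $X=W_{z_l}$ and $Y=W_{u_l}$, and with $Z$ consisting of $A$ and the other $i-1$ current combinations. Conditionally on the earlier steps, $\mathbb P(t_l>t)\le2q^{-t}$. For $\theta\in(0,1)$, the conditional mean of $q^{\theta t_l}$ is therefore at most

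$$1+\frac{2\theta}{1-\theta}\le\frac2{1-\theta}.$$

The vectors $u'_l$ are independent and uniform. They are linearly independent with probability at least $1/2$, because $i<K$. On that event their span $U$ is uniform and $g_x(U)\le\sum_lt_l$. Thus

$$\mathbb E_U\,q^{\theta g_x}\le2\Big(\frac2{1-\theta}\Big)^i\le\Big(\frac2{1-\theta}\Big)^K .$$

Two applications of Jensen's inequality under the density $\rho_x$ give

$$\theta\,\mathbb E_U[\rho_xg_x]\le\mathbb E_U[\rho_x\log_q\rho_x]+\log_q\mathbb E_Uq^{\theta g_x}\le\log_q\mathbb E_U\rho_x^2+\log_q\mathbb E_Uq^{\theta g_x}.$$

By (9) and $g_x\ge0$,

$$\Delta_i\le\frac1\theta\Big[\log_q\Big(1+\frac{e^\epsilon}{q^{i-1}}\Big)+K\log_q\frac2{1-\theta}\Big].$$

Let $q\to\infty$ and then $\theta\to1$. We get $\Delta_{j+1}\le\gamma+o(1)$ and $\Delta_i=o(1)$ for $i\ge j+2$, uniformly over codes. Now (10) gives the converse in part 2.

The matching upper bound is Proposition 2 for $j=0$. For $j\ge1$ it follows from (1) and (4) with $r=K-j$. ∎

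## VII. Proof of Theorem 3

### A. Linear Codes and the Shear Code

For part 1, inequality (11) with $r=1$ gives $D\ge d_2-2(2q^{-\tau})^{1/2}$ for linear codes. Since $e^\epsilon/\kappa_2\to\infty$, inequality (4) with $r=2$ gives the matching upper bound.

Next apply Proposition 1 to the shear code, with $r=2$ and $\eta=1/\log q$. The cost increases by $o(1)$. By (2) and $M\le2q^{K-1}$, the exponent is at most $\epsilon$ whenever $|\mathcal C|\ge16q^\tau\log q$.

If $\tau<1/(2N-1)$, the trace version meets this condition for large $q$. Together with (6) for $r=1$, this proves part 2. The interval version with $C=\lceil16q^\tau\log q\rceil$ proves the upper bound in part 3. The inequality $b_2(1+\tau/2)<1+1/N$ is equivalent to $\tau<(N-1)/N^2$.

### B. The Converse over Prime Fields

In the trace version, each of many candidates carries half the entropy of an answer. Over a prime field, this can happen only if it happens for all candidates. We need a quantitative form of this fact. Call $Y$ and $X+cY$, for $c\in\mathbb F_q$, the $q+1$ *projections* of a pair $(X,Y)$.

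**Proposition 5.** *Let $q$ be prime, and let $X,Y\in\mathbb F_q^L$ and $Z$ be jointly distributed and finitely valued. For a projection $\pi$ put*

$$\delta(\pi)=H(\pi\mid Z)-\tfrac12H(X,Y\mid Z),$$

*and let $\delta_{\max}=\max_\pi\delta(\pi)$. Then $\delta_{\max}\ge0$. For every integer $k\ge1$, at most $q^{2^{-k}}+1$ projections satisfy $\delta(\pi)<\delta_{\max}/C_k$, where $C_k=40\cdot11^k$.*

*Proof.* See Appendix C. ∎

Take $k=\lfloor\log_2(1/\tau)\rfloor+1$. Then $2^{-k}<\tau$ and $C_k\le440\tau^{-4}$.

Consider flags $U\subset U'$ of dimensions $K-2$ and $K-1$, and put

$$\delta_x(U,U')=h_x(U')-\tfrac12h_x(U)\in[-1,1].$$

Fix $x$ and $U$. Let $X,Y$ be the message combinations given by a basis of a complement of $U$, and let $Z=(A^{(x)},W_U)$. The projections $\pi$ correspond to the hyperplanes $U'\supset U$, and

$$H(X,Y\mid Z)=L\big(2-h_x(U)\big),\qquad H(\pi\mid Z)=L\big(1-h_x(U)+h_x(U')\big).$$

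Thus $\delta(\pi)=L\delta_x(U,U')$. Call a flag *exceptional* for $x$ if

$$\delta_x(U,U')<C_k^{-1}\max_{U''\supset U}\delta_x(U,U'').$$

By Proposition 5, the fraction of exceptional flags is at most $2q^{2^{-k}-1}$.

Now draw $v$ and $U\not\ni v$ as in the definition of $a:=a_{K-2}$. Given $Q_n=x$, the flag $(U,U+\langle v\rangle)$ has a density with respect to uniform flags. This density is the average of $w_x$ over the $q^{K-2}$ demands in $U'\setminus U$. By (7), its second moment is at most $1+q^{1-\tau}$. By Cauchy–Schwarz, the flag is exceptional with probability at most

$$\big(2q^{2^{-k}-1}(1+q^{1-\tau})\big)^{1/2}=o(1).$$

Writing $\bar\delta=\mathbb E\sum_n\max_{U'}\delta_{Q_n}(U,U')$, we conclude that

$$a'_{K-1}\ge a/2+\bar\delta/C_k-o(1).\tag{12}$$

Some hyperplane $U'\supset U$ avoids $v$, and for it Proposition 3 gives $\sum_nh_{Q_n}(U')\ge1$. Therefore $a/2+\bar\delta\ge1$.

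If $D\le3/2$, then $\bar\delta\ge1/4$, and (8) and (12) give

$$a\Big(1-\frac1{2N}\Big)\ge1+\frac1{4NC_k}-o(1).$$

Hence $D\ge a\ge b_2+\tau^4/(1760N)-o(1)$. If $D>3/2$, the same bound holds because $b_2\le4/3$. ∎

## VIII. Conclusion

Over a fixed field and at a fixed cost in $(1,\frac N{N-1})$, the leakage ratio exponent is the logarithm of the number of candidates, up to a constant. When all linear combinations over a large field are candidates, linear codes follow a staircase whose corners are asymptotically optimal among all codes. Nonlinear codes improve on part of the last step, and for small $\tau$ the improvement is strictly larger over fields with a suitable subfield than over prime fields.

The full tradeoff between the corners remains open. In particular, we do not know whether $b_2(1+\tau/2)$ is the limiting optimum over prime fields for small $\tau$.

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," in *Proc. FOCS*, 1995.

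[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, 2017.

[3] H. Sun and S. A. Jafar, "The capacity of private computation," *IEEE Trans. Inf. Theory*, 2019, arXiv:1710.11098.

[4] M. Mirmohseni and M. A. Maddah-Ali, "Private function retrieval," in *Proc. IWCIT*, 2018.

[5] R. R. Toledo, G. Danezis, and I. Goldberg, "Lower-cost ε-private information retrieval," *Proc. Privacy Enhancing Technologies*, 2016.

[6] I. Samy, M. A. Attia, R. Tandon, and L. Lazos, "Asymmetric leaky private information retrieval," *IEEE Trans. Inf. Theory*, 2021, arXiv:2006.03048.

[7] W. Zhao, Y.-S. Huang, C. Tian, and A. Sprintson, "Optimizing leaky private information retrieval codes to achieve $O(\log K)$ leakage ratio exponent," in *Proc. ISIT*, 2025, arXiv:2501.12310.

[8] C. Tian, H. Sun, and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, 2019.

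[9] S. Patel, G. Persiano, and K. Yeo, "What storage access privacy is achievable with small overhead?" in *Proc. PODS*, 2019.

[10] Y. Huangfu and T. Bai, "On the leaky private information retrieval with side information," arXiv:2601.09960.

[11] J. Seshadri and P. Krishnan, "Weak private information retrieval for graph-based storage under ε-privacy," arXiv:2610.19456.

[12] H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, and E. Yaakobi, "Multi-server weakly-private information retrieval," arXiv:2007.10174.

[13] V. Guruswami and M. Wootters, "Repairing Reed–Solomon codes," *IEEE Trans. Inf. Theory*, 2017.

[14] R. Con and I. Tamo, "Nonlinear repair of Reed–Solomon codes," *IEEE Trans. Inf. Theory*, 2022.

[15] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," arXiv:1712.02108.

[16] Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers," *SIAM J. Comput.*, 2013.

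[17] M. Dhar, Z. Dvir, and B. Lund, "Simple proofs for Furstenberg sets over finite fields," arXiv:1909.03180.

[18] J. Bourgain, N. Katz, and T. Tao, "A sum-product estimate in finite fields, and applications," *Geom. Funct. Anal.*, 2004.

[19] A. A. Glibichuk and S. V. Konyagin, "Additive properties of product sets in fields of prime order," in *Additive Combinatorics*, CRM Proc. Lecture Notes, 2007.

[20] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, 2010.

[21] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, 2025.

[22] I. Fosli, Y. Ishai, V. I. Kolobov, and M. Wootters, "On the download rate of homomorphic secret sharing," arXiv:2111.10126.

## Appendix A: Proof of Proposition 2

We use the query tree of [3]. A *node* of depth $t\in[1:r]$ is a sequence $\alpha=(n_1,\ldots,n_t)$ of servers with consecutive entries distinct. It belongs to server $n_t$. For $t\ge2$, its parent is $\alpha^-=(n_1,\ldots,n_{t-1})$.

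Write the given subspace as $R=\langle v\rangle\oplus R'$. Attach a copy of the exterior power $\Lambda^{t-1}R'$ to each node of depth $t$. The dimensions sum to

$$\sum_tN(N-1)^{t-1}\binom{r-1}{t-1}=N^r=L .$$

Draw a uniform isomorphism $\sigma=\bigoplus_\alpha\sigma_\alpha$ from their direct sum to $\mathbb F_q^L$. Define $\iota_\alpha:\Lambda^{t-1}R\to\mathbb F_q^L$ by

$$\iota_\alpha(\omega+v\wedge\omega')=\sigma_\alpha(\omega)+\sigma_{\alpha^-}(\omega'),\qquad\omega\in\Lambda^{t-1}R',\ \omega'\in\Lambda^{t-2}R'.$$

Terms involving a parent are absent when $t=1$. Each server receives the maps $\iota_\alpha$ for its own nodes.

Identify $u\otimes s\in R\otimes\mathbb F_q^L$ with the symbol $\sum_ls_lW_u[l]$. Let $\partial:\Lambda^tR\to R\otimes\Lambda^{t-1}R$ be given by

$$\partial(u_1\wedge\cdots\wedge u_t)=\sum_l(-1)^{l-1}u_l\otimes\bigwedge_{m\ne l}u_m .$$

For each of its nodes, a server returns $(\mathrm{id}\otimes\iota_\alpha)\partial\xi$ for all $\xi$ in a fixed basis of $\Lambda^tR$.

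*Cost.* The total download is $\sum_tN(N-1)^{t-1}\binom rt=N^rd_r$ symbols, shared equally by the servers.

*Privacy.* The nodes of one server and their parents are all distinct. The direct sum of that server's maps $\iota_\alpha$ is therefore $\sigma$ composed with a fixed injection. It is a uniformly random injective map, whatever $v$ is.

*Correctness.* For $\omega\in\Lambda^{t-1}R'$,

$$(\mathrm{id}\otimes\iota_\alpha)\partial(v\wedge\omega)=v\otimes\sigma_\alpha(\omega)-(\mathrm{id}\otimes\iota_{\alpha^-})\partial\omega .$$

The last term is known from the answer at the parent. The user thus obtains $v\otimes\sigma_\alpha(\omega)$ for all $\alpha$ and $\omega$, and hence $W_v$. ∎

## Appendix B: Proof of Proposition 4

We use [17, Theorem 1] with $k=1$: *if $n\ge2$ and $E\subseteq\mathbb F_q^n$ contains at least $b$ points of some line in every direction, then $|E|\ge(b/2)^n$.* The passage to entropy follows the approach of [15].

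Let $T\subseteq\mathbb F_q$ be nonempty. We claim that

$$\max_{c\in T}H(X+cY\mid Z)\ge H(Y\mid Z)-L\log_q(2q/|T|).\tag{13}$$

By continuity, we may assume that all probabilities are rational. Let $m$ tend to infinity through multiples of their denominators. Fix a length-$m$ sequence $\mathbf z$ whose type is the law of $Z$. Consider all pairs $\mathbf x,\mathbf y\in\mathbb F_q^{mL}$ for which the joint type of $(\mathbf x,\mathbf y,\mathbf z)$ is the law of $(X,Y,Z)$. Let $S$ and $S_c$ be the sets of values of $\mathbf y$ and of $\mathbf x+c\mathbf y$ over these pairs. By the method of types,

$$|S|=q^{mH(Y|Z)+o(m)},\qquad|S_c|\le q^{mH(X+cY|Z)+o(m)}.$$

A random choice and a union bound give a set $\mathcal T$ of $O(m)\,q^{mL}/|S|$ vectors with $S+\mathcal T=\mathbb F_q^{mL}$. Put

$$E=\bigcup_{\mathbf t\in\mathcal T}\ \bigcup_{c\in T}(S_c+c\mathbf t).$$

Every nonzero vector has the form $\mathbf y+\mathbf t$ for one of our pairs $(\mathbf x,\mathbf y)$ and some $\mathbf t\in\mathcal T$. The line $\{\mathbf x+c(\mathbf y+\mathbf t):c\in\mathbb F_q\}$ has at least $|T|$ points in $E$. Therefore

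$$(|T|/2)^{mL}\le|\mathcal T|\,|T|\max_{c\in T}|S_c| .$$

Taking logarithms and letting $m\to\infty$ proves (13).

If the set of scalars in the proposition is nonempty, take it as $T$. Then (13) gives $t<\log_q(2q/|T|)$, that is, $|T|/q<2q^{-t}$. ∎

## Appendix C: Proof of Proposition 5

All entropies, laws and independence statements below are conditional on $Z$. Two distinct projections determine $(X,Y)$, so $\delta(\pi)+\delta(\pi')\ge0$. In particular $\delta_{\max}\ge0$.

Let $T$ be the set of projections with $\delta(\pi)<\delta_{\max}/C_k$, and suppose that $|T|>q^{2^{-k}}+1$. Then $|T|\ge3$, and $\eta:=\max_{\pi\in T}\delta(\pi)\ge0$. We will show that $\delta_{\max}\le C_k\eta$, which contradicts the definition of $T$.

After an invertible linear change of variables, $T$ contains $X$, $Y$ and $\Sigma=X+Y$. The set $T_0=\{c:X+cY\in T\}$ contains $0$ and $1$ and has more than $q^{2^{-k}}$ elements. Put $h=H(X,Y)/2$. Every projection in $T$ has entropy in $[h-\eta,h+\eta]$. The same interval therefore contains

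$$h':=H(X\mid\Sigma)=H(Y\mid\Sigma)=2h-H(\Sigma).$$

*Step 1: Passing to an independent pair.* We start with the entropic Balog–Szemerédi–Gowers argument (cf. [20], [21]). Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be conditionally independent copies of $(X,Y)$ given $\Sigma$. The variable $X_1-Y_2=X_2-Y_1$ is a function of $(X_1,Y_2)$ and also of $(X_2,Y_1)$. By submodularity,

$$H(X_1-Y_2)\le H(X_1,Y_2)+H(X_2,Y_1)-\big(4h-H(\Sigma)\big)\le h+5\eta .$$

Since $X_1+X_2=X_1-Y_2+\Sigma$, it follows that

$$H(X_1+X_2\mid\Sigma)=H(Y_1+Y_2\mid\Sigma)\le h+5\eta.\tag{14}$$

Using fresh randomness each time, draw $\omega$ from the law of $\Sigma$ given $X$, and $\omega'$ from the law of $\Sigma$ given $Y$. Then draw $G$ from the law of $X$ given $\Sigma=\omega$, and $G'$ from the law of $Y$ given $\Sigma=\omega'$. Put $\Omega=(\omega,\omega')$, $P=(X,Y)$ and $S=(G,G')$.

Given $\Omega$, the variables $P,G,G'$ are independent, and $H(G\mid\Omega)=H(G'\mid\Omega)=h'$. Moreover,

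$$I(P;\Omega)\le I(X;\Sigma)+I(Y;\Sigma)\le4\eta .$$

The triple $(X,\omega,G)$ has the law of $(X_1,\Sigma,X_2)$, and $(Y,\omega',G')$ has the law of $(Y_1,\Sigma,Y_2)$. Using (14), we obtain

$$H(P+S\mid\Omega)\le2h+10\eta,\qquad H(S\mid\Omega)\ge2h-2\eta,\qquad H(P\mid\Omega)\ge2h-4\eta .$$

For independent $P,S$ and a linear map $\pi$, data processing gives

$$H(\pi P)-H(\pi S)\le I(\pi P;\pi P+\pi S)\le I(P;P+S)=H(P+S)-H(S).$$

Apply this conditionally on $\Omega$, and again with $P$ and $S$ exchanged. Removing the conditioning on $\Omega$ raises $H(\pi P\mid\Omega)$ by at most $4\eta$. Hence

$$\big|H(X+cY)-H(G+cG'\mid\Omega)\big|\le16\eta\qquad\text{for all }c\in\mathbb F_q.\tag{15}$$

*Step 2: Closure under field operations.* The entropic Ruzsa distance is

$$d[V;V']=H(V-V')-\tfrac12H(V)-\tfrac12H(V'),$$

evaluated on independent copies. It is nonnegative and symmetric, is invariant under a common nonzero scaling, and satisfies the triangle inequality [20]. We evaluate it on the conditional laws given $\Omega$ and then average.

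For $c\ne0$, put $f(c)=d[G;-cG']=H(G+cG'\mid\Omega)-h'$. By (15), $f(c)\le18\eta$ for nonzero $c\in T_0$.

Let $G_0,G_1,G_2$ be independent copies of $G$ given $\Omega$, and put

$$\|c\|=H(G_1-cG_0\mid\Omega)-h'.$$

Thus $\|0\|=0$, and $\|c\|=d[G;cG]$ for $c\ne0$. The triangle inequality and symmetry give

$$\|ab\|\le\|a\|+\|b\|,\qquad\|a^{-1}\|=\|a\|\quad(a\ne0).$$

Next let $V_1=G_1-aG_0$ and $V_2=G_2-bG_0$. These are independent given $(G_0,\Omega)$, so

$$I(G_0;V_1-V_2\mid\Omega)\le I(G_0;V_1\mid\Omega)+I(G_0;V_2\mid\Omega)=\|a\|+\|b\| .$$

The left side equals $H(G_1-G_2-(a-b)G_0\mid\Omega)-H(G_1-G_2\mid\Omega)$, which is at least $\|a-b\|-\|1\|$. Therefore

$$\|a-b\|\le\|a\|+\|b\|+\|1\| .$$

Finally, $d[cG;-cG']=f(1)$, so the triangle inequality gives

$$\big|\,\|c\|-f(c)\,\big|\le f(1)\le18\eta\qquad(c\ne0).\tag{16}$$

In particular, $\|c\|\le36\eta$ for all $c\in T_0$.

*Step 3: Growth in a prime field.* For $t\ge36\eta$, let $\mathcal B_t=\{c:\|c\|\le t\}\supseteq T_0$. Consider the ratio set

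$$\mathcal R=\Big\{\frac{a-a'}{b-b'}:\ a,a',b,b'\in\mathcal B_t,\ b\ne b'\Big\}.$$

By Step 2, $\mathcal R\subseteq\mathcal B_{6t}$. If $\mathcal R=\mathbb F_q$, then $\mathcal B_{11t}=\mathbb F_q$.

Otherwise, since $q$ is prime, there is $\xi\in\mathcal R$ with $\zeta=\xi-1\notin\mathcal R$. We have $\|\zeta\|\le8t$. The elements $a-\zeta b$, for $a,b\in\mathcal B_t$, lie in $\mathcal B_{11t}$, and they are distinct because $\zeta\notin\mathcal R$. In both cases,

$$|\mathcal B_{11t}|\ge\min\{q,|\mathcal B_t|^2\}.$$

After $k$ iterations starting from $t=36\eta$, every $c\in\mathbb F_q$ satisfies $\|c\|\le36\cdot11^k\eta$. By (15) and (16), for $c\ne0$,

$$H(X+cY)\le h'+f(c)+16\eta\le h+(35+36\cdot11^k)\eta\le h+C_k\eta .$$

The projections $X$ and $Y$ lie in $T$, so they satisfy the same bound. Thus $\delta_{\max}\le C_k\eta$, which is the required contradiction. ∎
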